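# The Price of a Bounded Gate: The Exact Risk–Length Trade-off of Zero-Initialized Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-initialized attention adapts a frozen model by adding a separately normalized attention over $L$ prompt tokens, multiplied by a gate $\gamma=\tanh\alpha$. Its statistical theory assumes that the task was itself generated by such a prompt. We ask how long the prompt must be to imitate a linear update, such as a LoRA update, and how the answer depends on the gate. For Gaussian inputs, we show that the optimal risk is given by an explicit convex program. The lower bound holds at every size, and a construction attains it after a lower-order correction to $\log L$. With identity projections, the solution has a closed form with three phases. In that case, imitating a rank-$r$ orthogonal projection takes $2^{r/2+o(r)}$ tokens under the tanh gate, whereas $r+1$ tokens suffice if the gate is unbounded. Non-linear prompts cannot reduce this cost.

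## 1 Introduction

Parameter-efficient fine-tuning changes a large model through a small trainable module. LoRA (Hu et al., 2022) adds a linear map to a layer. LLaMA-Adapter (Zhang et al., 2024) adds an attention over learnable prompts, with its own softmax and a gate $\tanh\alpha$ that starts at zero.

Diep et al. (2025) wrote the second mechanism as a mixture of experts. They studied the estimation of its prompts and gate when the data come from a model of the same form, and left the choice of the number of prompts open. Neither the length of the prompt nor the bound on the gate limits accuracy in that setting, because the truth lies in the model.

This paper asks what happens on the simplest task outside the model: **how well can $L$ prompt tokens behind a gate $\gamma$ imitate a linear update?**

An infinite Gaussian prompt produces a linear map. A very small prompt also produces an almost linear map, which a large gate could amplify. The tanh rules out that amplification. Enlarging the tokens instead sharpens the softmax, since each token supplies both a key and a value. We determine the resulting trade-off.

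**Contribution.**

1. We prove that two second-moment matrices of a prompt determine its risk and bound its length from below (Theorem 4.1).
2. We show that this bound is the only obstruction, for arbitrary frozen projections and without any commutativity assumption (Theorem 4.2). The construction prunes a sum of random prompts whose weights have different tail exponents.
3. We solve the resulting program for identity projections (Theorem 4.4). On a projection target, $L$ tokens are worth rank $L-1$ with a free gate, and rank $O(\log L)$ with the tanh gate (Corollary 4.5).
4. We extend the exact asymptotics to non-linear, norm-bounded and bias-free prompts (Theorem 4.6).

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results, Section 5 evaluates them numerically, and Section 6 lists limitations. All proofs are in Appendix A.

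**Notation.** For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $(\cdot)^+$ the pseudo-inverse. The symbol $\succeq$ denotes the semidefinite order, and $I(\cdot\,;\cdot)$ denotes mutual information. Logarithms are natural. The letter $c$ denotes a universal constant whose value may change.

## 2 Related Work

**Expressivity of prompts.** Wang et al. (2023) and Petrov et al. (2024) prove universality results and limitations for prompt tuning. Attention over an infinite Gaussian prompt is affine (Castin et al., 2025). For $L$ independent $\sigma$-sub-Gaussian tokens, Boursier and Boyer (2025) bound the squared distance to the infinite-prompt limit by $c_1\sigma^6L^{-c_2/\sigma^2}\log L$, with dimension-dependent constants. Here the tokens are optimized, the dependence on dimension is sharp, and the lower bound covers every prompt.

Haverbeck et al. (2026) study the minimax risk of compressing a given key–value cache. Usami et al. (2026) prove exponential lower bounds for fusing heads exactly or uniformly over all queries. To our knowledge, the optimal average risk of a gated prompt as a function of its length has not been determined.

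**Mixtures and random energies.** Mutual information governs soft covering (Han and Verdú, 1993), and relative entropy governs importance sampling (Chatterjee and Diaconis, 2018). These results suggest the length at which our risk reaches zero. They do not give the risk below that length, or a converse for approximating only a conditional mean. Ma et al. (2024) find, up to constants, the number of components needed to approximate Gaussian mixtures on the line. Condensation of softmax weights over exponentially many random patterns is studied by Lucibello and Mézard (2024) and Biroli and Mézard (2024).

**Sources of the techniques.** Our converse combines Stein's identity with the classical Gaussian rate–distortion bound. Our construction uses the invariance of Poisson–Dirichlet weights under tilting (Ruelle, 1987; Bolthausen and Sznitman, 1998), which Liu et al. (2024) use to simulate privacy mechanisms. Our truncation argument follows Chatterjee and Diaconis.

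Attention selects tokens by a score that differs from the loss, as in mismatched source coding (Lapidoth, 1997). Pruned product codebooks appear in that setting in Kanabar and Scarlett (2022).

## 3 Zero-Initialized Attention meets Rate–Distortion Theory

**Zero-initialized attention.** In the model of Diep et al. (2025), a prompt $G=(p_j,b_j)_{j\le L}$ has tokens $p_j\in\mathbb R^d$ and biases $b_j\in\mathbb R$. The adapted head computes

$$
f_0(X)+\gamma\sum_{j=1}^L\frac{\exp((\bar Bp_j)^\top X+b_j)}{\sum_{k}\exp((\bar Bp_k)^\top X+b_k)}\,Cp_j ,
$$

where $f_0$, $\bar B$ and $C$ are frozen. The architecture sets $\gamma=\tanh\alpha$. We allow any real $\gamma$ in order to measure the effect of this choice.

**Problem setting.** Let $X\sim\mathcal N(0,\Sigma)$, and let the regression function be $f_0(X)+\Delta X$. Write $X=\Sigma^{1/2}x$, $B=\Sigma^{1/2}\bar B$ and $T=\Delta\Sigma^{1/2}$. More generally, take $x\sim\mathcal N(0,I_q)$ and arbitrary matrices $B\in\mathbb R^{q\times d}$, $C\in\mathbb R^{d'\times d}$ and $T\in\mathbb R^{d'\times q}$. Define the attention weights, their mean token and the risk by

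$$
\pi_j(x)\propto e^{x^\top Bp_j+b_j},\qquad m_G(x)=\sum_j\pi_j(x)p_j,\qquad
\mathcal E(G,\gamma)=\mathbb E\|\gamma Cm_G(x)-Tx\|^2 .
$$

Let $\mathcal E_L(\gamma)$ be the infimum of $\mathcal E(G,\gamma)$ over prompts with at most $L$ tokens. No estimator in this class has smaller excess risk, whatever the sample size.

**Attention as a channel.** Given $x$, draw an index $J$ with probabilities $\pi_j(x)$, and set

$$
W_G=\mathbb E\,\mathrm{Cov}(p_J\mid x),\qquad
N_G=\mathbb E\big[(m_G(x)-W_GB^\top x)(m_G(x)-W_GB^\top x)^\top\big].
$$

The first matrix measures the spread of the attended tokens. The second turns out to be the second moment of the part of $m_G$ that is not linear in $x$. For arbitrary $W,N\succeq0$, define

$$
\begin{aligned}
V(W,N)&=WB^\top BW+W+N,\\
\mathcal F_\gamma(W,N)&=\|\gamma CWB^\top-T\|_F^2+\gamma^2\operatorname{tr}(CNC^\top),\\
\mathcal I(W,N)&=\tfrac12\log\det\big(I_q+BW(W+N)^+WB^\top\big).
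\end{aligned}
$$

**Proposition 3.1.** *Every prompt satisfies*

$$
\mathbb E[p_Jx^\top]=W_GB^\top,\qquad \mathbb E[p_Jp_J^\top]=V(W_G,N_G),\qquad \mathcal E(G,\gamma)=\mathcal F_\gamma(W_G,N_G).
$$

The proof is in Appendix A.1. The channel $x\mapsto p_J$ thus has noise $W_G+N_G$. Attention averages out $W_G$, so only $N_G$ is charged as noise in the risk. This leads to the *gated distortion–rate function*

$$
D_\gamma(R)=\inf\{\mathcal F_\gamma(W,N):\ W,N\succeq0,\ \mathcal I(W,N)\le R\}. \tag{1}
$$

After a change of variables, (1) is a convex log-determinant program (Appendix A.1).

## 4 Optimal Risk at a Given Prompt Length and Gate

### 4.1 Linear Prompts

We begin with the lower bound, which has no error term.

**Theorem 4.1.** *Every prompt with at most $L$ tokens satisfies $\log L\ge\mathcal I(W_G,N_G)$. Consequently,*

$$
\mathcal E_L(\gamma)\ge D_\gamma(\log L).
$$

The proof is in Appendix A.1. The next theorem shows that the risk of every pair $(W,N)$ is attainable at essentially this length.

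**Theorem 4.2.** *Let $W,N\succeq0$ and $\varepsilon>0$, and write $\mathcal I=\mathcal I(W,N)$ and $V=V(W,N)$. Let*

$$
\kappa\ge\max\big\{e,\ \operatorname{tr}(BWB^\top),\ |\gamma|\,\|C\|\sqrt{\operatorname{tr}V}/\varepsilon\big\},\qquad \ell=\log\kappa .
$$

*If $\log L\ge\mathcal I+c(\ell\sqrt{\mathcal I}+\ell^2)$, then some prompt $G$ with at most $L$ tokens satisfies*

$$
\sqrt{\mathcal E(G,\gamma)}\le\sqrt{\mathcal F_\gamma(W,N)}+\varepsilon,\qquad
\max_j\|p_j\|\le\sqrt{\operatorname{tr}V}+c\sqrt{\ell\|V\|}.
$$

*When $N=0$, it suffices that $\log L\ge\mathcal I+c(\sqrt{\ell\,\mathcal I}+\ell)$.*

The proof is in Appendix A.2. For injective projections, the correction depends only logarithmically on the data of the problem.

**Corollary 4.3.** *Suppose that $B$ and $C$ are injective. Let $\kappa_0\ge e$ bound each of $d$, $\|B\|$, $\|B^+\|$, $\|C\|$, $\|C^+\|$, $\|T\|_F$, $|\gamma|$, $1/|\gamma|$ and $1/\varepsilon$. If $R\ge0$ and $\log L\ge R+c(\sqrt R\log\kappa_0+\log^2\kappa_0)$, then*

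$$
\sqrt{D_\gamma(\log L)}\le\sqrt{\mathcal E_L(\gamma)}\le\sqrt{D_\gamma(R)}+\varepsilon .
$$

**A closed form.** For $\gamma>0$, $a>0$ and $\rho\ge0$, define

$$
\phi_\gamma(a,\rho)=
\begin{cases}
a^2-(1-e^{-2\rho})(a+\gamma/2)^2, & \gamma e^{2\rho}\le a+\gamma/2,\\[2pt]
(a+\gamma-\gamma e^{2\rho})^2, & a+\gamma/2\le\gamma e^{2\rho}\le a+\gamma,\\[2pt]
0, & a+\gamma\le\gamma e^{2\rho}.
\end{cases}\tag{2}
$$

For $a\le0$, set $\phi_\gamma(a,\rho)=a^2$. A negative gate is handled by replacing $(\gamma,T)$ with $(-\gamma,-T)$.

**Theorem 4.4.** *Let $B=C=I_d$ and $\gamma>0$. Let $a_1\ge\dots\ge a_d$ be the eigenvalues of $(T+T^\top)/2$. Then each $\phi_\gamma(a_i,\cdot)$ is convex, and*

$$
D_\gamma(R)=\tfrac14\|T-T^\top\|_F^2+\min_{\rho_i\ge0,\ \sum_i\rho_i\le R}\ \sum_{i=1}^d\phi_\gamma(a_i,\rho_i).
$$

*In particular, for $T\succeq0$, we have $D_\gamma(R)=0$ if and only if $R\ge\frac12\log\det(I+T/\gamma)$.*

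The proof is in Appendix A.3. The branches of (2) describe three different behaviors.

- *Short prompts.* The optimal pair has $N\ne0$: it accepts non-linear error in exchange for a larger slope. As $\gamma\downarrow0$, this branch becomes Shannon's quantization bound $a^2e^{-2\rho}$.
- *Intermediate prompts.* The optimal pair has $N=0$. The output is linear, but its slope $\gamma(e^{2\rho}-1)$ is too small. This phase occurs when the risk per coordinate is positive and at most $\gamma^2/4$, whatever the value of $a$.
- *Long prompts.* The slope reaches $a$, and the risk vanishes.

**Corollary 4.5 (the price of tanh).** *Let $B=C=I_d$, and let $\Pi_r$ be an orthogonal projection of rank $r$.*

*(i) If $T\succeq0$, then $\inf_{\gamma\in\mathbb R}\mathcal E_L(\gamma)=\sum_{i\ge L}a_i^2$, the error of the best approximation of rank $L-1$.*

*(ii) If $|\gamma|\le1$, then every $T$ satisfies $\mathcal E_L(\gamma)\ge\|T\|_F^2-2(\|T\|+\frac12)^2\log L$.*

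*(iii) Fix $a,\gamma>0$ and let $T=a\Pi_r$. If $r\to\infty$ and $r^{-1}\log L\to\rho$, then*

$$
\frac1r\,\mathcal E_L(\gamma)\to\phi_\gamma(a,\rho),\qquad \frac1r\inf_{\alpha\in\mathbb R}\mathcal E_L(\tanh\alpha)\to\phi_1(a,\rho).
$$

*Thus the length needed for vanishing relative risk under the tanh gate is $(1+a)^{r/2+o(r)}$.*

*(iv) For $T=\Pi_r$ and gates $\gamma_r>0$, polynomially many tokens can achieve risk $o(r)$ if and only if $\gamma_r=\Omega(r/\log r)$.*

The proof is in Appendix A.4.

**Scores of Gaussian mixtures.** For $0<\gamma<1$, a mixture of the laws $\mathcal N(\gamma p_j,\gamma I_d)$ has score $m_G(x)-x/\gamma$, with $B=I_d$ and suitable biases. Part (iii) therefore also solves a mixture approximation problem. Among such mixtures with at most $e^{\rho d}$ components, the least mean squared score error under $\mathcal N(0,I_d)$ is $d\,\gamma^{-2}\phi_\gamma(1-\gamma,\rho)+o(d)$.

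### 4.2 Non-Linear and Bounded Prompts

Diep et al. (2025) also replace each token $p$ by $\sigma(p)$, where $\sigma$ is an activation or a small network. Since $\sigma(p)$ is again a token, Theorem 4.1 applies to every $\sigma$, including a trained one. For approximation, a fixed $\sigma$ matters only through its image. We find the exact effect of a norm constraint on that image.

**Problem setting.** Fix arbitrary $B,C,T,\gamma$, together with $R>0$ and $\Gamma\in(0,\infty]$. Consider the problem with matrices $I_n\otimes B$, $I_n\otimes C$ and $I_n\otimes T$. A single softmax acts on all $n$ blocks.

Let $\mathcal E^{(n)}$ be the infimum of the risk over prompts with at most $e^{nR}$ tokens, each of norm at most $\Gamma\sqrt n$. Let $D^\Gamma_\gamma(R)$ be (1) with the additional constraint $\operatorname{tr}V(W,N)\le\Gamma^2$.

**Theorem 4.6.** *For every $n$, we have $\mathcal E^{(n)}\ge nD_\gamma^\Gamma(R)$. Moreover,*

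$$
\lim_{n\to\infty}\mathcal E^{(n)}/n=D^\Gamma_\gamma(R).
$$

*The limit is unchanged if all biases must be zero, as in LLaMA-Adapter itself.*

The proof is in Appendix A.5. A surjective activation, such as leaky ReLU, corresponds to $\Gamma=\infty$. An elementwise tanh obeys the lower bound with $\Gamma=\sqrt d$.

**Singular projections.** In a head of low rank, keys and values can read different coordinates of a token. The basic example is $B=(1,0)$, $C=(0,1)$ and $T=a>0$, with $\gamma>0$.

Take $N=0$ and $W=vv^\top$, where $v=(t,\,a/(\gamma t))^\top$. Then $\mathcal F_\gamma=0$ and $\mathcal I=\frac12\log(1+t^2)$, which tends to zero with $t$. Unbounded values can therefore replace an unbounded gate.

For finite $\Gamma$, identity (4) in the appendix gives $\|WB^\top\|^2\le\Gamma^2(1-e^{-2R})$. Hence

$$
D_\gamma^\Gamma(R)\ge\big(a-\gamma\Gamma\sqrt{1-e^{-2R}}\big)_+^2 ,
$$

and exponential length is again necessary.

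## 5 Numerical Illustration

Take $B=C=T=I_{128}$. The first two rows below are lower bounds on $L$, obtained by evaluating Theorems 4.1 and 4.4. The last row is the least $L$ at which the infimum in Corollary 4.5(i) reaches the stated risk.

| Relative risk | $0.5$ | $0.25$ | $0.01$ |
|---|---|---|---|
| Gate at most $0.1$ | $6.2\times10^{16}$ | $4.9\times10^{31}$ | $2.7\times10^{63}$ |
| Any tanh gate | $9.6\times10^{6}$ | $1.8\times10^{11}$ | $6.9\times10^{17}$ |
| Unbounded gate | $65$ | $97$ | $128$ |

In this example, ten tokens behind a tanh gate remove less than 8% of the initial risk.

## 6 Conclusion and Limitations

On linear tasks, the gate of zero-initialized attention determines how much accuracy a prompt of a given length can deliver. Program (1) gives that trade-off, with matching upper and lower bounds.

The analysis concerns one head, Gaussian inputs and squared loss. It does not cover several heads or layers acting together. The exponential cost also needs values that are tied to the keys or bounded in norm, as Section 4.2 shows. The upper bounds prove that good prompts exist, but not that training finds them. We do not claim that the second-order term in Theorem 4.2 is optimal.

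## Appendix A: Proofs

### A.1 Proofs of Proposition 3.1 and Theorem 4.1

Write $W=W_G$, $N=N_G$, $M=WB^\top$, $K=W+N$ and $H=M^\top K^+M$.

**Moment identities.** The function $m_G$ is bounded, and so is its Jacobian $\mathrm{Cov}(p_J\mid x)B^\top$. Gaussian integration by parts gives

$$
\mathbb E[p_Jx^\top]=\mathbb E[m_G(x)x^\top]=M.
$$

Therefore the three terms in

$$
p_J=Mx+(m_G(x)-Mx)+(p_J-m_G(x))
$$

have zero cross moments. Their second moments are $MM^\top$, $N$ and $W$, which gives the formula for $\mathbb E[p_Jp_J^\top]$. The same orthogonality, applied to

$$
\gamma Cm_G(x)-Tx=(\gamma CM-T)x+\gamma C(m_G(x)-Mx),
$$

gives the formula for the risk.

**Information bound.** Put $\xi=p_J-Mx$, so that $\mathbb E[\xi x^\top]=0$ and $\mathbb E[\xi\xi^\top]=K$. The estimator $\hat x=(I+H)^{-1}M^\top K^+p_J$ satisfies

$$
\hat x-x=(I+H)^{-1}(M^\top K^+\xi-x),\qquad \mathbb E[(\hat x-x)(\hat x-x)^\top]=(I+H)^{-1}.
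$$

The Gaussian maximizes differential entropy $h$ at a given second moment. Hence

$$
\log L\ge I(x;p_J)\ge h(x)-h(x-\hat x)\ge\tfrac12\log\det(I+H)=\mathcal I(W,N). \tag{3}
$$

Thus $(W,N)$ is feasible in (1) at $R=\log L$, which proves the theorem. ∎

**Convex form of (1).** For any $W,N\succeq0$, the range of $M$ lies in that of $K$. Woodbury's identity on the range of $K$, applied to $V=MM^\top+K$, gives

$$
M^\top V^+M=I-(I+H)^{-1}. \tag{4}
$$

By a Schur complement, (1) is therefore the minimization of the affine function

$$
\|T\|_F^2-2\gamma\operatorname{tr}(T^\top CWB^\top)+\gamma^2\operatorname{tr}\big(C(V-W)C^\top\big)
$$

over $W\succeq0$, $V$ and $P\prec I$, subject to the convex constraints

$$
V\succeq WB^\top BW+W,\qquad
\begin{pmatrix}P&BW\\WB^\top&V\end{pmatrix}\succeq0,\qquad
\log\det(I-P)\ge-2R .
$$

### A.2 Proofs of Theorem 4.2 and Corollary 4.3

We build an infinite random prompt whose expected risk is at most $\mathcal F_\gamma(W,N)$, and then sample a finite prompt from it.

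Besides the mapping theorem and Campbell's formula for Poisson processes, we use one standard fact about the Poisson–Dirichlet law (Ruelle, 1987; Pitman and Yor, 1997). If $(\tau_j)$ is a unit-rate Poisson process on $(0,\infty)$ and $0<\theta<1$, then $Z=\sum_j\tau_j^{-1/\theta}$ is finite almost surely, and

$$
\mathbb E\sum_j\big(\tau_j^{-1/\theta}/Z\big)^2=1-\theta. \tag{5}
$$

**Step 1 - Decomposition of $(W,N)$.** Let $K=W+N$. Diagonalize $(K^+)^{1/2}W(K^+)^{1/2}$ on the range of $K$, with orthonormal eigenvectors $e_i$ and eigenvalues $\vartheta_i\in[0,1]$. With $v_i=K^{1/2}e_i$,

$$
W=\sum_i\vartheta_iv_iv_i^\top,\qquad N=\sum_i(1-\vartheta_i)v_iv_i^\top,\qquad WK^+W=\sum_i\vartheta_i^2v_iv_i^\top .
$$

Set $\eta=\min\{1,\ell/\sqrt{\mathcal I}\}$, $k=\lceil2\ell/\eta\rceil$ and $\theta_g=(1+\eta)^{-g}$ for $0\le g\le k$. Then $\theta_k\le1/\kappa$. For each $\vartheta_i>0$, let $g(i)$ be the largest $g\le k$ with $\theta_g\ge\vartheta_i$. It satisfies

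$$
\vartheta_i\le\theta_{g(i)}\le(1+\eta)\vartheta_i+1/\kappa .
$$

Define $W_g=\sum_{g(i)=g}\vartheta_iv_iv_i^\top$. Then

$$
\sum_gW_g=W,\qquad N':=\sum_g(\theta_g^{-1}-1)W_g\preceq N. \tag{6}
$$

Moreover,

$$
H':=\sum_g\theta_gBW_gB^\top\preceq(1+\eta)BWK^+WB^\top+BWB^\top/\kappa .
$$

The last term has trace at most one, so

$$
\mathcal I':=\tfrac12\log\det(I+H')\le(1+\eta)\mathcal I+\tfrac12\le\mathcal I+\ell\sqrt{\mathcal I}+\tfrac12 . \tag{7}
$$

We have $k\le2\max\{\ell,\sqrt{\mathcal I}\}+1$ and $\mathcal I\le\frac12\operatorname{tr}(BWB^\top)\le\kappa/2$. Consequently,

$$
\theta_0=1,\qquad \theta_g^{-1}\ge1+\eta\ \ (g\ge1),\qquad 1\le\eta^{-1}\le\kappa,\qquad k\le3\kappa. \tag{8}
$$

If $N=0$, we instead take $k=0$ and $W_0=W$, so that $\mathcal I'=\mathcal I$. The estimates (9)–(13) below use only properties (6) and (8) of the decomposition.

**Step 2 - An infinite prompt.** Let $\nu_g=\mathcal N(0,W_g/\theta_g)$. For $1\le g\le k$, take independent Poisson processes $\{(t_{g,j},p_{g,j})\}_{j\ge1}$ on $(0,\infty)\times\mathbb R^d$ with intensities $dt\otimes\nu_g$, independent of $x$.

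Tokens are indexed by $\omega=(p_0,j_1,\dots,j_k)\in\mathbb R^d\times\mathbb N^k$. We abbreviate $t_{g,j_g}$ to $t_g$, and similarly for other indexed quantities. Let $\mu$ be the product of $\nu_0$ and counting measure. The token at $\omega$ and the weight measure are

$$
p(\omega)=\sum_{g=0}^kp_g,\qquad G_\infty(d\omega)=\prod_{g\ge1}t_g^{-1/\theta_g}\,\mu(d\omega).
$$

The attention law is $\pi_x(d\omega)\propto e^{x^\top Bp(\omega)}G_\infty(d\omega)$, and its mean token is $m_\infty(x)=\int p\,d\pi_x$.

The density of $\nu_g^x=\mathcal N(W_gB^\top x,\,W_g/\theta_g)$ with respect to $\nu_g$ is

$$
\Lambda_g(p,x)=\exp\big(\theta_gx^\top Bp-\tfrac12\theta_gx^\top BW_gB^\top x\big).
$$

Put $\tau_{g,j}=t_{g,j}/\Lambda_g(p_{g,j},x)$. Given $x$, the mapping theorem shows that $\{(\tau_{g,j},p_{g,j})\}_j$ is Poisson with intensity $d\tau\otimes\nu_g^x$. In increasing order of $\tau$, its marks are therefore i.i.d. with law $\nu_g^x$ and independent of the $\tau$'s.

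Up to a factor independent of $j$, the quantity $t_{g,j}^{-1/\theta_g}e^{x^\top Bp_{g,j}}$ equals $\tau_{g,j}^{-1/\theta_g}$. Thus $\pi_x$ is almost surely well defined, and

$$
\pi_x(d\omega)=\Lambda_0(p_0,x)\prod_{g\ge1}w_{g,j_g}\,\mu(d\omega),\qquad
w_{g,j}=\frac{\tau_{g,j}^{-1/\theta_g}}{\sum_i\tau_{g,i}^{-1/\theta_g}} .
$$

Let $\mathbb P$ be the joint law of the processes, of $x$, and of $\omega\sim\pi_x$. The product form has two consequences.

(a) Given $x$, the vectors $p_0,\dots,p_k$ are independent with laws $\nu_g^x$. Hence $p(\omega)$ is a centered Gaussian vector with covariance $V(W,N')\preceq V$.

(b) Given $x$, the vector $m_\infty(x)=W_0B^\top x+\sum_{g\ge1}\sum_jw_{g,j}p_{g,j}$ has mean $WB^\top x$. By (5), its covariance is $\sum_{g\ge1}(1-\theta_g)W_g/\theta_g=N'$.

From (b) and (6),

$$
\mathbb E\|\gamma Cm_\infty(x)-Tx\|^2=\mathcal F_\gamma(W,N')\le\mathcal F_\gamma(W,N). \tag{9}
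$$

**Step 3 - A sampling law that does not depend on $x$.** Let $z=\sum_{g=0}^k\theta_gBp_g$, and define

$$
\Lambda(\omega,x)=\prod_{g=0}^k\Lambda_g(p_g,x)=e^{x^\top z-x^\top H'x/2},\qquad
\bar\Lambda(\omega)=\mathbb E_{x'\sim\mathcal N(0,I)}\Lambda(\omega,x').
$$

A Gaussian integral gives

$$
\imath:=\log(\Lambda/\bar\Lambda)=\mathcal I'+\tfrac12(\|x\|^2-\|y\|^2),\qquad y=(I+H')^{-1/2}\big((I+H')x-z\big).
$$

By (a), $z-H'x\sim\mathcal N(0,H')$ is independent of $x$. Work in an eigenbasis of $H'$, with eigenvalues $h_i$. The pairs $(x_i,y_i)$ are independent, and each consists of two standard normals with correlation $(1+h_i)^{-1/2}$.

It follows that $(x_i^2-y_i^2)/2$ is $\sqrt{h_i/(1+h_i)}$ times a product of two independent standard normals. For $0\le\lambda\le1$, convexity of $-\log(1-\cdot)$ yields

$$
\log\mathbb Ee^{\lambda(\imath-\mathcal I')}=-\tfrac12\sum_i\log\Big(1-\frac{\lambda^2h_i}{1+h_i}\Big)\le\lambda^2\mathcal I'.
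$$

Fix $u\ge1$. Chernoff's bound with $\lambda=\min\{1,\sqrt{u/\mathcal I'}\}$ gives

$$
\mathbb P\big(\imath>\mathcal I'+2\sqrt{\mathcal I'u}+u\big)\le e^{-u}. \tag{10}
$$

The function $\psi(t)=[2t(1+|\log t|)^2]^{-1}$ is a probability density on $(0,\infty)$. Define

$$
Q(d\omega)=\bar\Lambda(\omega)\prod_{g\ge1}\psi(t_g)\,\mu(d\omega).
$$

By Campbell's formula, its total mass satisfies $\mathbb E|Q|=\int\bar\Lambda\,d\nu_0\cdots d\nu_k=1$. Put $\bar Q=Q/|Q|$. Since $t_g=\tau_g\Lambda_g$,

$$
\chi_x(\omega):=\frac{d\pi_x}{d\bar Q}(\omega)=|Q|\,e^{\imath}\prod_{g\ge1}2w_g\tau_g(1+|\log t_g|)^2. \tag{11}
$$

We now bound each factor of the product. Let $s=\kappa e^u$ and $\tau_g^*=\min_j\tau_{g,j}$, which is a standard exponential variable. By (8), $w_g\le(\tau_g^*/\tau_g)^{1+\eta}$. In particular, $w_g\tau_g\le\tau_g^*$. Each of the following four events has probability at most $1/s$.

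- $\tau_g^*<1/s$.
- $\tau_g^*>s$.
- $\tau_g^*\le s$ and $\tau_g>Y$, where $Y=s(s^2/\eta)^{1/\eta}$. By Campbell's formula, the probability is at most $\int_Y^\infty(s/t)^{1+\eta}dt=1/s$.
- $|\log\Lambda_g|>2\kappa s$. Given $x$, the variable $\log\Lambda_g$ is $\mathcal N(v/2,v)$ with $v=\theta_gx^\top BW_gB^\top x$, and $\mathbb Ev\le\kappa$. Thus $\mathbb E|\log\Lambda_g|\le2\kappa$, and Markov's inequality applies.

Outside these events, $|\log\tau_g|\le\log Y\le4s^2$ and $|\log t_g|\le6s^2$. The $g$-th factor in (11) is then at most $98s^5\le s^{10}$.

The union of these events over $g$ has probability at most $4k/s\le12e^{-u}$. Adding (10) and $\mathbb P(|Q|>e^u)\le e^{-u}$, we obtain

$$
\mathbb P(\chi_x(\omega)>U)\le14e^{-u},\qquad \log U=\mathcal I'+2\sqrt{\mathcal I'u}+2u+10k(\ell+u). \tag{12}
$$

**Step 4 - Pruning to $L$ tokens.** Let $\beta=\sqrt{\operatorname{tr}V}+\sqrt{2u\|V\|}$. Let $\mathcal A\subseteq\{\omega:\|p(\omega)\|\le\beta\}$ be a set that may depend on the processes but not on $x$.

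Draw $\omega_1,\dots,\omega_L$ independently from $\bar Q$, independently of $x$, and keep those in $\mathcal A$. Give the token $p(\omega_i)$ the bias $\log(dG_\infty/dQ)(\omega_i)$. If none is kept, use the single token $0$. This defines a prompt that does not depend on $x$. Its mean token $\hat m(x)$ has norm at most $\beta$, and its attention weights are proportional to $\chi_i=\chi_x(\omega_i)\mathbf 1_{\mathcal A}(\omega_i)$.

Condition on the processes and on $x$, and put $\delta_x=1-\pi_x(\mathcal A\cap\{\chi_x\le U\})$. For any vector-valued $f$ with $\|f\|\le1$ on $\mathcal A$,

$$
\mathbb E\Big\|\frac1L\sum_i\chi_if(\omega_i)-\int_{\mathcal A}f\,d\pi_x\Big\|\le\sqrt{U/L}+2\delta_x .
$$

Indeed, the part on $\{\chi_x\le U\}$ has variance at most $U/L$. The remaining parts of the sum and of the integral each have expected norm at most $\delta_x$.

Let $m_{\mathcal A}=\int_{\mathcal A}p\,d\pi_x$. Apply this bound with $f=1$ and $f=p/\beta$ to the identity

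$$
\hat m-m_{\mathcal A}=\Big(1-\frac1L\sum_i\chi_i\Big)\hat m+\Big(\frac1L\sum_i\chi_ip(\omega_i)-m_{\mathcal A}\Big).
$$

The result is $\mathbb E\|\hat m-m_{\mathcal A}\|\le\beta(2\sqrt{U/L}+5\delta_x)$. We also have $\|\hat m-m_{\mathcal A}\|\le2\beta$.

Now remove the conditioning, and put $\delta=\mathbb E\delta_x$. By (a), $\mathbb E\|p(\omega)\|^4\le3(\operatorname{tr}V)^2$. Jensen's and the Cauchy–Schwarz inequalities give $\mathbb E\|m_\infty-m_{\mathcal A}\|^2\le\sqrt{3\delta}\operatorname{tr}V$. Altogether,

$$
\mathbb E\|\hat m-m_\infty\|^2\le8\beta^2\sqrt{U/L}+20\beta^2\delta+4\sqrt\delta\operatorname{tr}V. \tag{13}
$$

Take $\mathcal A=\{\|p(\omega)\|\le\beta\}$. Gaussian concentration and (12) give $\delta\le15e^{-u}$. If $L\ge Ue^{2u}$, the right side of (13) is at most $c_1^2e^{-u/2}\operatorname{tr}V$ for a universal constant $c_1\ge1$.

Choose $u=4\log(c_1\kappa)\le c\ell$. Then $\mathbb E\|\gamma C(\hat m-m_\infty)\|^2\le\varepsilon^2$. By (9) and Minkowski's inequality, the expected risk is at most $(\sqrt{\mathcal F_\gamma(W,N)}+\varepsilon)^2$. Some realization of the prompt does at least as well.

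Finally, (7), (12) and the bound on $k$ give

$$
\log(Ue^{2u})\le\mathcal I+c(\ell\sqrt{\mathcal I}+\ell^2).
$$

When $N=0$, we have $k=0$ and $\mathcal I'=\mathcal I$, which gives the sharper condition. ∎

**Proof of Corollary 4.3.** The pair $(0,0)$ is feasible in (1), so we may restrict to pairs with $\mathcal F_\gamma\le\|T\|_F^2$. These satisfy $\|\gamma CWB^\top\|_F\le2\kappa_0$ and $\gamma^2\operatorname{tr}(CNC^\top)\le\kappa_0^2$. By injectivity, $\|W\|_F\le2\kappa_0^4$ and $\operatorname{tr}N\le\kappa_0^6$. Theorem 4.2 applies to all such pairs with $\kappa=\kappa_0^c$. Taking the infimum gives the upper bound, and Theorem 4.1 gives the lower bound. ∎

### A.3 Proof of Theorem 4.4

**Step 1 - Reduction to diagonal pairs.** Since $W$ is symmetric, the skew part of $T$ contributes the constant $\frac14\|T-T^\top\|_F^2$. After a rotation, we may assume that the symmetric part of $T$ is diagonal.

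Replace $(W,N)$ by the diagonal pair with entries $W_{ii}$ and $N_i'=N_{ii}+\sum_{j\ne i}W_{ij}^2$. This leaves $\mathcal F_\gamma$ unchanged. To compare the rates, let $y=Wx+\xi$, where $\xi\sim\mathcal N(0,W+N)$ is independent of $x$. Because the coordinates of $x$ are independent,

$$
\mathcal I(W,N)=I(x;y)\ge\sum_iI(x_i;y_i)=\sum_i\tfrac12\log\Big(1+\frac{W_{ii}^2}{W_{ii}+N_i'}\Big),
$$

with $0/0=0$. The right side is the rate of the diagonal pair. Hence diagonal pairs suffice.

**Step 2 - The scalar problem.** Give a coordinate with eigenvalue $a$ the rate $\rho$. Put $h=e^{2\rho}-1$, $s=\gamma W_{ii}$ and $\nu=\gamma^2N_i'$. We must minimize $(s-a)^2+\nu$ over $s,\nu\ge0$ with $s^2\le h(\gamma s+\nu)$.

If $a\le0$ or $h=0$, the minimum is $a^2$. Otherwise it is

$$
\min_{s\ge0}\ (s-a)^2+(s^2/h-\gamma s)_+ . \tag{14}
$$

The objective is convex, with a kink at $s=\gamma h$. If $a\le\gamma h$, its minimum is zero. If $a>\gamma h$, the minimizer is the larger of $\gamma h$ and $(1-e^{-2\rho})(a+\gamma/2)$. The second is at least the first exactly when $\gamma e^{2\rho}\le a+\gamma/2$. Substitution gives (2).

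**Step 3 - Convexity.** Write $t=\gamma e^{2\rho}$. The first branch is convex in $\rho$. The second has second derivative $8t(2t-a-\gamma)$, which is positive on its range. The one-sided derivatives agree at both junctions, where they equal $-2\gamma(a+\gamma/2)$ and $0$.

Finally, for $a\ge0$, we have $\phi_\gamma(a,\rho)=0$ exactly when $\rho\ge\frac12\log(1+a/\gamma)$. Summing over the coordinates gives the threshold. ∎

### A.4 Proof of Corollary 4.5

**Part (i).** The matrix $W_G$ has rank at most $L-1$. Proposition 3.1 and the Eckart–Young theorem give the lower bound.

For the upper bound, let $T'\succeq0$ be a best approximation of $T$ of rank at most $L-1$. A linear image of a centered regular simplex gives a bias-free prompt $G$ with at most $L$ tokens, whose mean is zero and whose covariance is $T'$. Divide its tokens by $\sqrt\gamma$. The gated output becomes $\sqrt\gamma\,m_G(x/\sqrt\gamma)$, which tends to $T'x$ as $\gamma\to\infty$. Its norm is at most $\max_j\|p_j\|^2\|x\|$, so the convergence holds in $L^2$.

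**Part (ii).** The case $\gamma=0$ is immediate, and by symmetry we may take $\gamma>0$. Dropping the positive part in (14) gives, for $a>0$,

$$
\phi_\gamma(a,\rho)\ge a^2-(1-e^{-2\rho})(a+\gamma/2)^2\ge a^2-2\rho(a+\gamma/2)^2.
$$

Sum over the coordinates, use $a_i\le\|T\|$, and apply Theorems 4.1 and 4.4.

**Part (iii).** Convexity gives $D_\gamma(R)=r\phi_\gamma(a,R/r)$, and hence the lower bound.

For the upper bound, take $0<\rho'<\rho$ and multiply the optimal scalar pair at rate $\rho'$ by $\Pi_r$. Apply Theorem 4.2 with $\varepsilon=1$ and $\kappa=O(r)$, and then let $\rho'\uparrow\rho$. If $\rho=0$, the zero prompt suffices.

By (14), $\phi_\gamma$ is non-increasing in $\gamma$, and by (2) it is continuous. Gates $\gamma\le0$ have risk at least $ra^2$. Letting $\gamma\uparrow1$ gives the second limit.

**Part (iv).** Put $\gamma'=\max\{\gamma_r,2\}$. Monotonicity in the gate and (2) give

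$$
\mathcal E_L(\gamma_r)\ge r\big(1-\gamma'(L^{2/r}-1)\big)_+^2 .
$$

For polynomial $L$, we have $L^{2/r}-1=O(r^{-1}\log r)$. This proves necessity.

For sufficiency, take $W=\Pi_r/\gamma_r$ and $N=0$. Then $\mathcal F_{\gamma_r}=0$ and $\mathcal I\le r/(2\gamma_r)=O(\log r)$. If $\gamma_r\le r^{6}$, the last assertion of Theorem 4.2, with $\varepsilon=1$ and $\kappa=r^{O(1)}$, gives polynomial length.

If $\gamma_r>r^{6}$, use the simplex from part (i), whose tokens have norm $\sqrt r$. The second derivative of $m_G$ is a third central moment, so it is $O(r^{3/2})$. By Taylor's theorem, the error is $O(r^{3/2}\|x\|^2/\sqrt{\gamma_r})$, where only the $r$ coordinates in the range of $\Pi_r$ enter. The risk is therefore $O(r^5/\gamma_r)=o(1)$. ∎

### A.5 Proof of Theorem 4.6

**Step 1 - Lower bound.** Fix an admissible prompt, and write $x^{(i)}$, $p_J^{(i)}$ and $m^{(i)}$ for the blocks of $x$, $p_J$ and $m_G(x)$. Let $S$ be an independent uniform block index. Let $W$ be the average of the diagonal blocks of $W_G$, and let $N$ be the second moment of $m^{(S)}-WB^\top x^{(S)}$.

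Proposition 3.1 gives $\mathbb E[p_J^{(S)}x^{(S)\top}]=WB^\top$. The calculations in Appendix A.1 therefore apply to the pair $(x^{(S)},p_J^{(S)})$. They show that the risk is $n\mathcal F_\gamma(W,N)$ and that $\operatorname{tr}V(W,N)=\mathbb E\|p_J\|^2/n\le\Gamma^2$.

The blocks of $x$ are independent, and $x^{(S)}$ is independent of $S$. Together with the argument for (3), this gives

$$
nR\ge I(x;p_J)\ge\sum_iI(x^{(i)};p_J^{(i)})\ge nI(x^{(S)};p_J^{(S)})\ge n\,\mathcal I(W,N).
$$

Thus $(W,N)$ is feasible for $D_\gamma^\Gamma(R)$.

**Step 2 - Upper bound.** Take a feasible pair. Multiplying it by a factor slightly below one makes both constraints strict and changes $\mathcal F_\gamma$ arbitrarily little.

Apply Theorem 4.2 to $(I_n\otimes W,\,I_n\otimes N)$, with $\varepsilon=1$ and $\kappa$ a large constant multiple of $n$. The resulting prompt has

- length at most $e^{n\mathcal I(W,N)+o(n)}$,
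- token norms at most $\sqrt{n\operatorname{tr}V(W,N)}+O(\sqrt{\log n})$,
- risk at most $n\mathcal F_\gamma(W,N)+o(n)$.

It is admissible for large $n$, which proves the limit.

**Step 3 - Removing the biases.** Repeat the construction without rounding: let $\theta_1,\dots,\theta_k$ be the distinct values of $\vartheta_i$ in $(0,1)$. These values do not depend on $n$. Hence (6) and (8) hold for large $n$ with a fixed $\eta$, and $\log U=n\mathcal I(W,N)+o(n)$.

The bias of a token is

$$
b(\omega)=-\log\bar\Lambda(\omega)+\sum_{g\ge1}\Big[(1-\theta_g^{-1})\log t_g+\log\big(2(1+|\log t_g|)^2\big)\Big].
$$

Under $\mathbb P$, both $\log\bar\Lambda$ and $\log\Lambda_g$ are sums of $n$ i.i.d. integrable terms. Also, $\log t_g=\log\Lambda_g+\log\tau_g$, and the law of $\tau_g$ does not depend on $n$. Therefore $b(\omega)/n$ converges in probability to a constant $b_*$.

Choose $\zeta_n\to0$ such that $\mathbb P(|b-nb_*|>n\zeta_n)\to0$, and add the condition $|b(\omega)-nb_*|\le n\zeta_n$ to $\mathcal A$. Then $\delta\to0$ and $\beta^2=O(n)$, so the error in (13) is still $o(n)$.

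Finally, repeat the $j$-th retained token $\lceil ne^{b_j-\min_ib_i}\rceil$ times, and set every bias to zero. This multiplies the length by $e^{o(n)}$. It changes the total attention weight of each retained token by a factor $1+O(1/n)$, and hence changes the mean token by $O(\beta/n)$. The limiting risk is unchanged. ∎
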